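# ReLU Networks as Exact Solvers of Linear and Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of a linear program and the solution of a Lasso or model predictive control problem are piecewise linear in the input, so some ReLU network computes them exactly. The known general constructions have exponential size. We show that this is unnecessary: for programs with $n$ variables and polynomially many, polynomially bounded integer coefficients, $\exp(n^{2/3+\varepsilon})$ neurons suffice. We program a digital computer into the network and give it a block that divides exactly.

The same block identifies the obstruction to polynomial size. Suppose a network is also charged for the arithmetic that produces its weights. Then all polynomial-time piecewise linear functions with short coefficients have polynomial networks if and only if factorials are ultimately easy in the sense of Shub and Smale. For such networks, this answers a question of Hertrich and Sering, assuming that factoring is hard. For unrestricted real weights, we reduce the question to one explicit function and show that a superpolynomial lower bound would separate P from NP over $\mathbb C$.

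## 1 Introduction

Neural networks often stand in for optimization algorithms. Unrolled networks solve the Lasso (Gregor and LeCun, 2010), and ReLU networks replace model predictive controllers (Karg and Lucia, 2020). Once the matrices are fixed, these solution maps are continuous and piecewise linear (CPWL), so a ReLU network can compute them without error (Arora et al., 2018). However, they can have exponentially many pieces (Mairal and Yu, 2012), and the general exact constructions pay for every piece.

Hertrich and Sering (2024) asked whether some CPWL family can be evaluated in strongly polynomial time but has no networks of polynomial size. Hertrich and Loho (2024) repeat the question and ask how network size compares with the size of linear programming formulations. A leading candidate, weighted matching, was recently shown to have small networks (VEF, 2026).

Matching has integer slopes. The slopes of a general linear or quadratic program are ratios of determinants, and exponentially many primes can occur in their denominators. A network multiplies only by its own fixed weights, so it appears to need a separate weight for each prime.

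We avoid this with a block that computes reciprocals exactly. Following Giannou et al. (2023), we build a network as a computer. Like theirs, it has a binary control unit that calls hardcoded function blocks. Their calculator approximates reciprocals.

**Our Contributions:** Take a short arithmetic program for an enormous integer $D$. Given a small divisor $q$ of $D$, the control unit runs the program modulo $q$. The quotients then obey a *linear* recurrence, which the network can follow in real arithmetic. It ends with $D/q$, and the single weight $1/D$ turns this into $1/q$. Factoring algorithms supply short programs for integers $D$ that are divisible by every small $q$.

**Theorem 1 (Informal).**

1. *Linear programs, strictly convex quadratic programs and Lasso problems with $n$ variables and small integer data are solved exactly, on all real inputs, by ReLU networks of size $\exp(n^{2/3+\varepsilon})$ (Section 7).*
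2. *If the arithmetic that produces the weights is counted, polynomial networks for these problems exist exactly when factorials are ultimately easy. They do not exist if factoring is hard (Section 8).*
3. *Some functions with short coefficients have networks of polynomial size, although every network for them with rational weights needs nearly exponentially many bits (Section 8).*

| Function | Size | Size plus arithmetic for weights | Bits | Formal statement |
|---|---|---|---|---|
| Tractable, $b$-bit coefficients | $\le\mathrm{poly}\cdot e^{b^{2/3+\varepsilon}}$ | $\le\mathrm{poly}\cdot\mu(b)$ | | Theorems 2, 3 |
| The linear program $h_b$ | $\le e^{b^{2/3+\varepsilon}}$ | $\mu(b)$, up to $\mathrm{poly}(b)$ factors | $\Omega(2^b)$ | Theorem 4 |
| The univariate $\varphi_b$ | $\mathrm{poly}(b)$ | $\mathrm{poly}(b)$ | $2^{\Omega(b/\log b)}$ | Theorem 5 |

*Table 1: Here $\mu(b)$ is the length of the shortest program for a nonzero common multiple of $1,\dots,2^b$.*

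We do not decide whether polynomial size is possible with arbitrary real weights. Section 8 shows that one function determines the answer, and that a negative answer implies $\mathrm P_{\mathbb C}\ne\mathrm{NP}_{\mathbb C}$.

## 2 Prior Work

In Giannou et al. (2023), the authors program a looped transformer to act as a one-instruction computer. Our construction resembles theirs in its separation of control from function blocks, and we borrow their use of a large constant to let a bit switch a real value on or off.

In Hertrich and Sering (2024), the authors give polynomial networks for spanning trees and maximum flows. The closest work to ours is VEF (2026). It proves that optimization over a tractable rational polytope is a difference of two small linear programs. It also gives polynomial networks with weights in $\{-1,0,1\}$ for assignment and matching. Such weights cannot produce fractional slopes. Our Theorem 2 recovers polynomial networks for integer slopes, and we claim no novelty for that case. Our subject is the denominators.

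For control problems, Karg and Lucia (2020) give exact networks whose size grows with the number of regions. Li and You (2026) avoid this dependence by allowing approximation error.

Several tools come from other areas. Replacing a real vector by a list of short integer directions is due to Frank and Tardos (1987). Our read operation uses folding, as in Telgarsky (2016). Cheng (2004) obtained short programs for multiples of factorials from elliptic curves, assuming a conjecture on smooth numbers. We follow his plan with the genus-two method of Lenstra, Pila and Pomerance (1993, 2002), which needs no conjecture.

Our lower bounds collect primes from denominators, as Alekseev et al. (2020) and Alekseev (2021) do for algebraic proofs. The connection between short programs and factoring is classical; see Lipton (1994).

## 3 Preliminaries

**Networks.** A network is a sequence of gates whose sources are the real inputs and the constant $1$. A gate outputs the sum or difference of two earlier values, the ReLU of an earlier value, or an earlier value times a fixed real *weight*. The number of gates is polynomially related to the number of neurons and inputs in the usual layered model.

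The operations $\max$, $\min$ and $\mathrm{clip}_s(v)=\min(\max(v,0),s)$ take $O(1)$ gates. Multiplication by a fixed $\ell$-bit integer takes $O(\ell)$ additions. None of these needs a weight.

**Three measures.** Each measure is a minimum over networks that equal $f$ on all of $\mathbb R^d$.

- $\mathrm{size}(f)$ counts gates and allows arbitrary real weights.
- $\mathrm{cost}(f)$ counts gates, plus the operations $+,-,\times,\div$ needed to produce all the weights from $1$.
- $\mathrm{bits}(f)$ counts gates, plus the binary length of the weights, which must be rational.

Thus $\mathrm{size}\le\mathrm{cost}\le O(\mathrm{bits})$.

**Piecewise linear functions.** A continuous $f:\mathbb R^d\to\mathbb R$ has *height* $b\ge1$ if, at every point, it agrees with an affine function whose coefficients are fractions $p/q$ with $|p|\le2^b$ and $1\le q\le2^b$. Its *pieces* are the affine functions that agree with it on a nonempty open set. Its *denominators* are the reduced denominators of their coefficients.

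A family is *tractable* if its dimension and height are polynomially bounded and it can be evaluated at rational points in polynomial time.

**Programs for integers.** A program is a sequence $u_0=1,u_1,\dots,u_t$ in which each later term is a sum, difference or product of two earlier terms. Let $\tau(D)$ be the least $t$ for which $u_t=D$ is possible, and let

$$\mu(b)=\min\{\tau(D): D\ne0,\ q\mid D\text{ for all }1\le q\le2^b\}.$$

Factorials are *ultimately easy* if there are nonzero integers $m_k$ with $\tau(m_k\,k!)\le\mathrm{poly}(\log k)$. This is equivalent to $\mu(b)\le\mathrm{poly}(b)$, because $k!$ divides $D^{2^b}$ when $k\le 2^b$ and $D$ is as above. Shub and Smale (1995) proved that if factorials are not ultimately easy, then $\mathrm P_{\mathbb C}\ne\mathrm{NP}_{\mathbb C}$.

## 4 Building ReLU Blocks towards Exact Computation

A continuous network cannot round a real input to a single bit string. It can, however, run several copies of a computer, each scaled by a real amplitude that vanishes when that copy's contents change.

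### 4.1 Packets: Running a Computer at Any Amplitude

For $\lambda\ge0$ and a bit string $\beta$, the *packet* $(\lambda;\beta)$ is the real vector $(\lambda,\lambda\beta_1,\lambda\beta_2,\dots)$. We call $\lambda$ its *amplitude*. Integers are stored in binary with a sign bit. A packet of amplitude zero is the zero vector, whatever its contents.

**Lemma 1 (`run`).** *(i) If a Boolean circuit with $S$ gates computes $\Phi$, then $O(S)$ gates map $(\lambda;\beta)$ to $(\lambda;\Phi(\beta))$.*

*(ii) Given $(\lambda;k)$, where $k$ is an $\ell$-bit integer, and a real $a$ with $|a|\le C\lambda$, the product $ka$ can be computed with $O(\ell)$ gates whose only weight is $C$.*

*Proof.* Negation is $v\mapsto\lambda-v$, and conjunction is the minimum. This proves (i). For a bit $\beta$,

$$\beta a=\max(\min(a,C\lambda\beta),-C\lambda\beta).$$

Apply this to the bits of the positive and negative parts of $k$, and combine the results by doubling and adding. ∎

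### 4.2 `read`: From Real Numbers to Packets

**Lemma 2 (`read`).** *Fix integers $n,M\ge1$ and $m\ge0$. There is a network with $\mathrm{poly}(n,m,\log M)$ gates and no weights with the following behavior. Its input is $s\ge0$, a vector $\xi\in\mathbb R^n$ with $\|\xi\|_\infty\le Ms$, and flags $w\in[0,s]^m$. It outputs a fixed number of packets $(\lambda_j;\nu_j,\beta_j)$, with $\nu_j\in\mathbb Z^n$ and $\beta_j\in\{0,1\}^m$, such that*

$$\sum_j\lambda_j=s,\qquad\sum_j\lambda_j\nu_j=\xi.$$

*If $\lambda_j>0$, each coordinate of $\nu_j$ is the floor or ceiling of that coordinate of $\xi/s$. Moreover, there is then a $t\in(0,s)$ such that $\beta_{j,i}=1$ exactly when $w_i>t$.*

The proof is in Appendix A.1.

### 4.3 `divide`: Exact Reciprocals

**Definition 1.** A *divider* for a set $\mathcal Q$ of positive integers is a network that maps $(\lambda;q)$ to $\lambda/q$ for all $\lambda\ge0$ and $q\in\mathcal Q$.

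**Lemma 3 (`divide`).** *Let $u_0,\dots,u_t=D\ne0$ be a program. There is a divider for $\{q\le2^b:q\mid D\}$ with $(t+1)\,\mathrm{poly}(b)$ gates. Its weights are among $\pm u_0,\dots,\pm u_t$ and $1/D$.*

*Proof.* Write $u_k=qm_k+\rho_k$ with $0\le\rho_k<q$. Then $|m_k|\le|u_k|$ and $m_0=\lfloor1/q\rfloor$. The other quotients satisfy

$$
m_k=\begin{cases}
m_i\pm m_j+\lfloor(\rho_i\pm\rho_j)/q\rfloor&\text{if }u_k=u_i\pm u_j,\\[2pt]
u_i\,m_j+\rho_j\,m_i+\lfloor\rho_i\rho_j/q\rfloor&\text{if }u_k=u_iu_j.
\end{cases}\tag{1}
$$

The second line follows from $u_iu_j=q\,u_im_j+\rho_j(qm_i+\rho_i)$.

The remainders and the floor terms have $O(b)$ bits. By Lemma 1(i), we can compute all of them in a packet of amplitude $\lambda$, by running the program modulo $q$.

The quotients are too long to write in binary, so we keep each one as a single real value $\lambda m_k$. Multiply (1) by $\lambda$. The term $u_i(\lambda m_j)$ uses the fixed weight $u_i$. The term $\rho_j(\lambda m_i)$ is given by Lemma 1(ii) with $C=|u_i|$. The floor terms are given by the same lemma with $a=\lambda$.

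Since $q\mid D$, the last value is $\lambda D/q$. Multiply it by $1/D$. ∎

**Remark 1.** Recurrence (1) is the integer form of the product rule for divided differences. It never multiplies two quotients, which is why a piecewise linear network can execute it.

## 5 Emulating a Piecewise Linear Function

We now show that division is the only operation that a Boolean evaluator lacks.

**Theorem 2.** *There is a polynomial $\ell(d,b)$ with the following property. Let $f:\mathbb R^d\to\mathbb R$ have height $b$. Suppose a Boolean circuit with $S\ge1$ gates evaluates $f$, in lowest terms, at rational points of bit length at most $\ell(d,b)$.*

*Given a divider for the denominators of $f$, one can compute $f$ on all of $\mathbb R^d$ with $\mathrm{poly}(d,b)$ copies of the divider and $\mathrm{poly}(d,b)\,S$ further gates whose only weight is $1/2$. In particular,*

$$\mathrm{cost}(f)\le\mathrm{poly}(d,b)\,(S+\tau(D))$$

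*for every nonzero common multiple $D$ of the denominators of $f$.*

The proof removes parts of the input along integer directions until nothing is left. To avoid introducing new primes, it uses projections with dyadic entries.

**Lemma 4 (`project`).** *Let $V\subseteq\mathbb R^n$ be spanned by given integer vectors with entries of absolute value at most $Q$. In polynomial time one can compute a linear projection $Z_V$ onto $V$ such that*

$$\|r-Z_Vr\|_2\le2\,\mathrm{dist}_2(r,V)\quad\text{for all }r.$$

*For fixed $n$ and $Q$, the matrix $Z_V$ depends only on $V$. Its entries lie in $2^{-R}\mathbb Z$, where $R=\mathrm{poly}(n,\log Q)$.*

The proof is in Appendix A.2.

*Proof of Theorem 2.*

**Step 1 - Homogenize.** Let $n=d+1$ and $\hat x=(x,1)$. For $x_0\ne0$, put $F(x,x_0)=|x_0|f(x/|x_0|)$. On each open half-space, $F$ is a continuous selection from finitely many linear forms, and is therefore Lipschitz. Being even in $x_0$, it extends to such a selection on $\mathbb R^n$.

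Put $N=2n\,2^{(2n+1)b}$. Call $a\in\mathbb Z^n\setminus\{0\}$ *short* if $\|a\|_1\le N$. Clearing denominators shows that any two of the forms differ by a multiple of a short vector.

Call $y$ *generic* if $\langle a,y\rangle\ne0$ for all short $a$. The connected components of the generic points are *cells*. Distinct forms take distinct values at a generic point, so $F$ is linear on each cell. Write $g(y)$ for its gradient there. The denominators of $g(y)$ are denominators of $f$.

We need the following property.

> **(W)** Let $y,y'$ be generic and let $V$ be a subspace. If every short $a\notin V^\perp$ has the same sign on $y$ and $y'$, then $g(y)-g(y')\in V^\perp$.

To prove it, move $y$ and $y'$ within their cells so that the segment between them crosses the hyperplanes $a^\perp$ one at a time. Every crossed hyperplane has $a\in V^\perp$. By continuity of $F$, the gradient changes there by a multiple of $a$.

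**Step 2 - Two subroutines.** Put $Q=2^{n^2}(4N)^n$, and let $M$ be the least power of two with $M\ge4NQ$.

The subroutine `direction` receives $\nu\in\mathbb Z^n$. It finds $v\in\mathbb Z^n$ and an integer $1\le\kappa\le Q$ with $\|v-\kappa\nu/M\|_\infty\le1/(4N)$. This takes polynomial time by Lenstra, Lenstra and Lovász (1982, Proposition 1.39).

Suppose $r\ne0$, $s=\|r\|_\infty$, and $\nu$ is a coordinatewise rounding of $Mr/s$. Then $\|v-\kappa r/s\|_\infty\le1/(2N)$, so $\|v\|_\infty\le Q$. Two further consequences follow.

> **(D1)** If $a$ is short and $\langle a,v\rangle\ne0$, then $\langle a,r\rangle$ is nonzero and has the same sign.
>
> **(D2)** If $V$ is a subspace with $\mathrm{dist}_2(r,V)\ge\|r\|_2/2$, then $v\notin V$.

Indeed, the integer $\langle a,v\rangle$ is within $1/2$ of $\kappa\langle a,r\rangle/s$. Also, $\|r-sv/\kappa\|_2\le\sqrt n\,s/(2N)<\|r\|_2/2$.

The subroutine `slope` receives an ordered list of integer vectors with entries bounded by $Q$. It appends the unit vectors, obtaining $v_1,\dots,v_m$, and forms

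$$y=\sum_{i=1}^m(NQ+1)^{m-i}v_i.$$

For short $a$, the sign of $\langle a,y\rangle$ is that of the first nonzero $\langle a,v_i\rangle$. Hence $y$ is generic. The points $y'=(N+1)y$ and $y'+e_i$ lie in its cell. The subroutine returns $g(y)$, using $g_i(y)=F(y'+e_i)-F(y')$.

**Step 3 - The loop.** Let $J$ be the number of packets that `read` outputs when there are no flags. Put $C_k=2J(4n)^{k-1}$.

> **Algorithm 1.** Set $r_1=\hat x$ and $\mathrm{out}=0$, and start with an empty list. For $k=1,\dots,n$:
>
> 1. Set $s_k=\|r_k\|_\infty$. Apply `read` to $(s_k,Mr_k)$ and run `direction` in each packet. Append the resulting packets $(\alpha_l;v_l)$ to the list.
> 2. For every list entry, form the flag $w_l=\mathrm{clip}_{s_k}(C_k\alpha_l-s_k)$. For every bit $\beta$ of $v_l$, form the flag $\beta w_l=\mathrm{clip}_{s_k}(C_k\alpha_l\beta-s_k)$.
> 3. Apply `read` to $(s_k,Mr_k)$ with these flags. Packet $j$ has amplitude $\lambda_j$ and contains a vector $\nu_j$. Say that it *sees* entry $l$ if it reads the flag $w_l$ as $1$. In that case it also contains $v_l$.
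> 4. In packet $j$, let $V_j$ be the span of the directions seen. Compute $z_j=Z_{V_j}\nu_j/M$. Apply `slope` to these directions, in list order, to obtain $g(y_j)$.
> 5. Set $r_{k+1}=r_k-\sum_j\lambda_jz_j$, and add $\sum_j\lambda_j\langle g(y_j),z_j\rangle$ to $\mathrm{out}$.

If $r_k=0$, no later round changes the residual or the output. We therefore consider only rounds with $r_k\ne0$ and packets of positive amplitude.

Put $\theta_k=s_k/C_k$. In round $k$, a packet sees every entry with $\alpha_l\ge2\theta_k$ and none with $\alpha_l\le\theta_k$. Since $\sum_j\lambda_j\nu_j=Mr_k$,

$$r_{k+1}=\sum_j\lambda_j(I-Z_{V_j})\,\nu_j/M.\tag{2}$$

We have $\|\nu_j\|_\infty\le M$, so Lemma 4 gives $s_{k+1}\le2ns_k$. Consequently,

$$2\theta_{k+1}\le\theta_k.\tag{3}$$

Thus an entry seen by any packet is seen by all packets in all later rounds.

**Step 4 - Every packet uses a correct slope.** Fix a cell whose closure contains $\hat x$, and let $g$ be its gradient. Then $f(x)=\langle g,\hat x\rangle$.

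Consider packet $j$ in round $k$, and a short $a\notin V_j^\perp$. Let $v_l$ be the first direction it sees with $\langle a,v_l\rangle\ne0$. Suppose this entry was appended in round $k'\le k$.

Every direction seen before round $k'$ precedes $v_l$ in the list, and packet $j$ sees it by (3). All such directions are therefore orthogonal to $a$. Everything subtracted before round $k'$ lies in their span, so $\langle a,r_{k'}\rangle=\langle a,\hat x\rangle$. By (D1),

$$\operatorname{sign}\langle a,y_j\rangle=\operatorname{sign}\langle a,v_l\rangle=\operatorname{sign}\langle a,\hat x\rangle\ne0.$$

This is also the sign of $a$ on the fixed cell. Since $z_j\in V_j$, property (W) gives $\langle g(y_j),z_j\rangle=\langle g,z_j\rangle$. Hence, after round $k$,

$$\mathrm{out}+\langle g,r_{k+1}\rangle=f(x).\tag{4}$$

**Step 5 - Termination.** Among the entries present in round $k$, let $V_k^-$ be spanned by those with $\alpha_l\ge2\theta_k$, and $V_k^+$ by those with $\alpha_l>\theta_k$. Every packet of that round satisfies

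$$V_k^-\subseteq V_j\subseteq V_k^+\subseteq V_{k+1}^-.$$

The heaviest entry appended in round $k$ has amplitude at least $s_k/J\ge2\theta_k$. Its direction therefore lies in $V_k^-$.

We claim that $r_k\ne0$ implies $\dim V_k^-\ge k$. For $k=1$, apply (D2) with $V=\{0\}$.

Now suppose $r_{k+1}\ne0$. If $V_k^+\ne V_k^-$, the dimension increases by the inclusions above. Otherwise all packets use the same space $V=V_k^-$, and (2) becomes $r_{k+1}=(I-Z_V)r_k$. Lemma 4 gives

$$\mathrm{dist}_2(r_{k+1},V)=\mathrm{dist}_2(r_k,V)\ge\|r_{k+1}\|_2/2.$$

By (D2), the heaviest direction of round $k+1$ lies outside $V$. This proves the claim.

If $r_{n+1}$ were nonzero, one additional round would produce a subspace of dimension $n+1$. So $r_{n+1}=0$, and (4) gives $\mathrm{out}=f(x)$.

**Step 6 - Size.** The list has at most $nJ$ entries. All packet contents have $\mathrm{poly}(d,b)$ bits, which determines $\ell(d,b)$. Lemmas 1 and 2 implement lines 1–4, with $n+1$ evaluations of $f$ per packet.

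The coordinates of $z_j$ are integers divided by the fixed power of two $2^RM$. To compute $\lambda_jg_i(y_j)z_{j,i}$, apply the divider to the denominator of $g_i(y_j)$. Then multiply by the integer numerators using Lemma 1(ii), and halve repeatedly. The residual update is the same without the divider.

All copies of the divider share their weights, so Lemma 3 gives the bound on cost. ∎

## 6 A Subexponential Divider

It remains to supply a program for `divide`.

**Theorem 3.** *For every $\varepsilon>0$ and all sufficiently large $b$, we have $\mu(b)\le\exp(b^{2/3+\varepsilon})$. Under the Riemann Hypothesis, $\mu(b)\le\exp(O(\sqrt{b\log b}))$.*

Call an integer $y$-smooth if all its prime factors are at most $y$. The program multiplies points on Jacobians of genus-two curves by a large smooth integer. If a Jacobian has smooth order modulo $p$, some nonzero intermediate value must be divisible by $p$. Subexponentially many curves cover all primes up to $2^b$. Appendix B gives the proof.

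## 7 Linear Programs, Quadratic Programs and the Lasso

**Corollary 1.** *Suppose all matrices and vectors below have integer entries of absolute value at most $K\ge2$. Put $b=n\log(mnK)$. Each of the following maps has cost, and hence size, at most $\mathrm{poly}(m,d)\exp(O(b^{2/3+\varepsilon}))$, where $d$ is its input dimension.*

1. *The value $x\mapsto\max\{\langle x,z\rangle:Gz\le e\}$, where $G$ is $m\times n$ and the feasible set is a nonempty polytope.*
2. *The solution*
$$x\mapsto\arg\min\{\tfrac12z^\top Hz+\langle Cx+c,z\rangle:Gz\le Ex+e\},$$
*where $H$ is symmetric positive definite, $G$ is $m\times n$, and the program is feasible for every $x$.*
3. *The Lasso solution $y\mapsto\arg\min_\beta\tfrac12\|y-X\beta\|_2^2+\|\beta\|_1$, where $X$ is $m\times n$ of rank $n$.*

*If $m,d,K\le\mathrm{poly}(n)$, the size is at most $\exp(n^{2/3+\varepsilon})$ for every $\varepsilon>0$ and all large $n$.*

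*Proof.* These maps are continuous; see Bemporad et al. (2002) for quadratic programs. They can be evaluated exactly in polynomial time (Kozlov et al., 1979). We bound their heights.

In case 1, the gradients are vertices, which solve nonsingular systems of order $n$.

In case 2, choose optimal multipliers supported on linearly independent active rows $G_I$. The solution and multipliers solve a system with nonsingular matrix

$$\begin{pmatrix}H&G_I^\top\\G_I&0\end{pmatrix}$$

of order at most $2n$.

In case 3, a solution with support $I$ and signs $\sigma$ satisfies $X_I^\top X_I\beta_I=X_I^\top y-\sigma$.

By Cramer's rule, every coefficient is a ratio of determinants of order at most $2n$, with integer entries bounded by $mK^2$. The height is therefore $O(b)$. Apply Theorems 2 and 3 to each output coordinate. ∎

**Remark 2.** Case 2 includes linear model predictive control with positive definite costs and input constraints. Keep the states as variables and write the dynamics as constraints. Then $K$ does not grow with the horizon, and $n$ grows linearly.

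## 8 Can the Networks Be Polynomial?

### 8.1 A Complete Linear Program

Define

$$h_b(c_0,\dots,c_b)=\max_{I\subseteq\{1,\dots,b\}}\frac{c_0+\sum_{i\in I}c_i}{1+\sum_{i\in I}2^{i-1}}.$$

This is the value of the linear program with objective $c$ over

$$P_b=\Big\{z:\ 0\le z_i\le z_0\ (1\le i\le b),\quad z_0+\sum_i2^{i-1}z_i=1\Big\}.$$

The polytope $P_b$ is a projective image of a cube and has $2b$ facets.

**Lemma 5.** *The function $h_b$ has height $b$ and can be evaluated in strongly polynomial time. Its denominators are $1,\dots,2^b$. Any network for it becomes a divider for these integers after adding $\mathrm{poly}(b)$ gates and no weights.*

*Proof.* The height bound is immediate. The value $h_b(c)$ is the unique solution $\theta$ of

$$\theta=c_0+\sum_i\mathrm{ReLU}(c_i-2^{i-1}\theta).\tag{5}$$

An optimal set is $\{i:c_i/2^{i-1}>\theta\}$. It therefore suffices to sort these ratios and try $b+1$ sets.

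Given $(\lambda;q)$, write $q-1=\sum_{i\in I}2^{i-1}$. Set $c_i=2^b\lambda$ for $i\in I$ and $c_i=-2^b\lambda$ for the other $i\ge1$. Set $c_0=\lambda-2^b\lambda|I|$. These values are computable by Lemma 1, and $\theta=\lambda/q$ solves (5).

For $\lambda>0$, every ReLU argument in (5) is nonzero, so $I$ is the unique maximizer. The coefficient $1/q$ thus occurs on an open set. ∎

**Lemma 6.** *If a network with rational weights computes $f$, every prime dividing a denominator of $f$ divides the denominator of a weight. If the denominators of $f$ include $1,\dots,2^b$, then*

$$\mathrm{bits}(f)=\Omega(2^b),\qquad\mu(b)\le5\,\mathrm{cost}(f)+b.$$

*Proof.* Each piece of $f$ is the affine function of some activation pattern. Its coefficients are therefore integer polynomials in the weights, which proves the first statement. The product of the primes up to $2^b$ has $\Omega(2^b)$ bits, by Chebyshev's estimate.

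For the last bound, simulate the computation of the weights with unreduced fractions. Each operation takes at most four integer operations. Multiply all the denominators together. The result is nonzero and divisible by every prime up to $2^b$. After $b$ squarings, it is divisible by every integer up to $2^b$. ∎

**Theorem 4.** *We have $(\mu(b)-b)/5\le\mathrm{cost}(h_b)\le\mathrm{poly}(b)\,\mu(b)$ and $\mathrm{bits}(h_b)=\Omega(2^b)$. For either measure, size or cost, the following are equivalent.*

*(a) The measure is polynomial for every tractable family.*

*(b) For linear programs over rational polytopes, it is polynomial in the encoding length of the constraints.*

*(c) It is polynomial for $h_b$.*

*For cost, these statements hold if and only if factorials are ultimately easy.*

*Proof.* The bounds follow from Lemmas 5 and 6 and Theorem 2. Both (a) and (b) contain (c).

Conversely, (c) supplies a polynomial divider by Lemma 5. Theorem 2 then gives (a). It also gives (b), because these programs have polynomial height and can be solved in polynomial time.

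The last assertion follows from the two bounds on $\mathrm{cost}(h_b)$. ∎

We use the following factoring assumption. For every $c$ and all large $k$, no Boolean circuit of size $k^c$ factors, with probability at least $1/4$, a product of independent uniformly random primes of $k$ and $k+1$ bits.

**Corollary 2.** *(i) Under the factoring assumption, $\mathrm{cost}(h_b)=b^{\omega(1)}$.*

*(ii) If some tractable family has no networks of polynomial size with real weights, then $\mathrm P_{\mathbb C}\ne\mathrm{NP}_{\mathbb C}$.*

*Proof.* For (i), suppose $\mathrm{cost}(h_b)$ is polynomially bounded for infinitely many $b$. Then so is $\mu(b)$. Let $D$ attain it, and let $\delta_k$ be the fraction of $k$-bit primes that divide $D$.

We have $\delta_b=1$, and $\delta_k=0$ for large $k$. Thus some $k\ge b$ has $\delta_k\ge1/2>\delta_{k+1}$. Given a product of two primes of these lengths, run the program for $D$ modulo that product and take a greatest common divisor. This finds the smaller prime with probability at least $1/4$, using $\mathrm{poly}(k)$ gates.

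For (ii), recall that size is at most cost. Theorem 4 then shows that factorials are not ultimately easy, and the theorem of Shub and Smale applies. ∎

**Do the lower bounds cover the other problems?** They do. By (5), $h_b(c)$ is the optimal $\theta$ in the strictly convex program

$$\min\ 2^b(\theta-c_0)^2+\sum_i2^{b+1-i}\xi_i^2\quad\text{subject to }\xi_i\ge c_i-2^{i-1}\theta.$$

For the Lasso, let $a\in\mathbb Z^{3b}$ contain each of $1,2,\dots,2^{b-1}$ three times. Let $X$ be the identity matrix with the extra row $a^\top$. Since $X$ has full column rank, every support $I$ occurs on an open set of responses. On that set, the slope of $\langle a,\beta\rangle$ in the last response is

$$a_I^\top(\mathrm{Id}+a_Ia_I^\top)^{-1}a_I=\frac{\|a_I\|_2^2}{1+\|a_I\|_2^2}.$$

These denominators run through $1,\dots,4^b$, so Lemma 6 applies.

### 8.2 Neurons versus Bits

The weights in Lemma 3 are very long. They cannot be shortened, even when the network is polynomial and the function has short coefficients.

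**Theorem 5.** *For infinitely many $b$, there is a function $\varphi_b:\mathbb R\to\mathbb R$ of height $b$ with*

$$\mathrm{cost}(\varphi_b)\le\mathrm{poly}(b),\qquad\mathrm{bits}(\varphi_b)\ge2^{\Omega(b/\log b)}.$$

*Proof.* Adleman, Pomerance and Rumely (1983) proved that, for some $c>0$ and infinitely many $L$, at least $\exp(c\log L/\log\log L)$ primes $p$ satisfy $(p-1)\mid L$. Take such an $L$ and put $b=\lceil\log_2(L+2)\rceil$.

Set $\varphi_b(p)=1/p$ at each odd prime with $(p-1)\mid L$. Set it to zero at all other integers, and interpolate linearly. This function has height $b$ and, given $L$, can be evaluated in polynomial time.

Its denominators are $1$ and these primes. By Fermat's little theorem, they all divide $2^L-1$, and $\tau(2^L-1)=O(b)$. Theorem 2 gives the upper bound. The first statement of Lemma 6 gives the lower bound. ∎

## 9 Conclusion and Open Problems

A ReLU network programmed as a computer can divide exactly, using far fewer weights than there are possible divisors. This gives subexponential exact networks for linear programs, quadratic programs and the Lasso with small integer data. When the arithmetic for the weights is counted, the construction is optimal up to polynomial factors for $h_b$.

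Two questions remain. The first is whether $\mathrm{size}(h_b)$ can be much smaller than $\mathrm{cost}(h_b)$, that is, whether weights with no short arithmetic description help a network divide. The second is whether subexponential size is possible when the problem matrices have arbitrary real entries.

## References

- Adleman, Pomerance, Rumely (1983). On distinguishing prime numbers from composite numbers. *Annals of Mathematics*.
- Alekseev (2021). A lower bound for polynomial calculus with extension rule. *CCC*.
- Alekseev, Grigoriev, Hirsch, Tzameret (2020). Semi-algebraic proofs, IPS lower bounds and the τ-conjecture. *STOC*.
- Arora, Basu, Mianjy, Mukherjee (2018). Understanding deep neural networks with rectified linear units. *ICLR*.
- Bemporad, Morari, Dua, Pistikopoulos (2002). The explicit linear quadratic regulator for constrained systems. *Automatica*.
- Canfield, Erdős, Pomerance (1983). On a problem of Oppenheim concerning "factorisatio numerorum". *J. Number Theory*.
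- Cantor (1987). Computing in the Jacobian of a hyperelliptic curve. *Mathematics of Computation*.
- Cheng (2004). On the ultimate complexity of factorials. *Theoretical Computer Science*.
- Frank, Tardos (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*.
- Giannou, Rajput, Sohn, Lee, Lee, Papailiopoulos (2023). Looped transformers as programmable computers. arXiv:2301.13196.
- Gregor, LeCun (2010). Learning fast approximations of sparse coding. *ICML*.
- Hertrich, Loho (2024). Neural networks and (virtual) extended formulations. arXiv:2411.03006.
- Hertrich, Sering (2024). ReLU neural networks of polynomial size for exact maximum flow computation. *Mathematical Programming*.
- Hildebrand, Tenenbaum (1986). On integers free of large prime factors. *Transactions of the AMS*.
- Kannan, Bachem (1979). Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Computing*.
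- Karg, Lucia (2020). Efficient representation and approximation of model predictive control laws via deep learning. *IEEE Transactions on Cybernetics*.
- Kozlov, Tarasov, Khachiyan (1979). Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady*.
- Lenstra, Lenstra, Lovász (1982). Factoring polynomials with rational coefficients. *Mathematische Annalen*.
- Lenstra, Pila, Pomerance (1993, 2002). A hyperelliptic smoothness test, I and II. *Phil. Trans. Royal Society A*; *Proc. London Mathematical Society*.
- Li, You (2026). ReLU networks for model predictive control: network complexity and performance guarantees. arXiv:2601.16764.
- Lipton (1994). Straight-line complexity and integer factorization. *ANTS*.
- Mairal, Yu (2012). Complexity analysis of the Lasso regularization path. *ICML*.
- Shub, Smale (1995). On the intractability of Hilbert's Nullstellensatz and an algebraic version of "NP ≠ P?". *Duke Mathematical Journal*.
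- Telgarsky (2016). Benefits of depth in neural networks. *COLT*.
- VEF (2026). Virtual extended formulations from efficient optimization. arXiv:2612.21167.
- Younis (2024). Asymptotics for smooth numbers in short intervals. arXiv preprint.

## Appendix A: Omitted Proofs

### A.1 Reading a real vector

*Proof of Lemma 2.* All outputs below vanish when $s=0$, so assume $s>0$. Let $h$ be the least integer with $2^h-1\ge2M$. For each coordinate $\xi_i$, put $v_h=\xi_i+Ms$. For $k=h,\dots,1$, compute

$$\gamma_k=\mathrm{clip}_s\big(v_k-(2^{k-1}-1)s\big),$$

$$v_{k-1}=\min\{v_k,\ (2^k-1)s-v_k,\ (2^{k-1}-1)s\}.$$

The reflected Gray code is defined by $G_k(a)=(0,G_{k-1}(a))$ for $a<2^{k-1}$, and by $G_k(a)=(1,G_{k-1}(2^k-1-a))$ otherwise. By induction on $k$, the vector $(\gamma_k,\dots,\gamma_1)/s$ is the linear interpolation of $G_k$ at $v_k/s$.

Write $v_h/s=a+\phi$ with $a$ an integer and $0\le\phi<1$. Consecutive codewords differ in one bit. So thresholding all the $\gamma_k$ at $t\in(0,s)$ gives either $G_h(a)$ or $G_h(a+1)$. The second outcome occurs on a set of thresholds of length $\phi s$, and never if $\phi=0$. Decoding and subtracting $M$ therefore gives a rounding of $\xi_i/s$ whose integral over $t$ is $\xi_i$.

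Using minima and maxima, sort all the $\gamma$'s, all the flags, and the values $0$ and $s$. Write the result as $0=t_0\le\dots\le t_J=s$, and put $\lambda_j=t_j-t_{j-1}$. For each value $\gamma$ that was sorted,

$$\min(\gamma,t_j)-\min(\gamma,t_{j-1})=\lambda_j\,\mathbf 1[\gamma>t]\qquad(t_{j-1}<t<t_j).$$

This puts the thresholded bits in a packet of amplitude $\lambda_j$. Decode them using Lemma 1(i). The integral above becomes $\sum_j\lambda_j\nu_j=\xi$. ∎

### A.2 Dyadic projections

*Proof of Lemma 4.* Compute the orthogonal projector $P$ onto $V$, in lowest terms. Its entries have $\mathrm{poly}(n,\log Q)$ bits. The remaining steps are deterministic and use only $P$, $n$ and $Q$.

The Hermite normal form (Kannan and Bachem, 1979) gives, in polynomial time, a unimodular matrix $U$ whose first $k=\dim V$ columns span $V$. Then $E=U\,\mathrm{diag}(I_k,0)\,U^{-1}$ is an integer projection onto $V$, of norm at most $2^{\mathrm{poly}(n,\log Q)}$.

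Round $P$ to a matrix $\tilde P$ with entries in $2^{-R}\mathbb Z$. A fixed polynomial $R$ ensures $\|E\|\,\|\tilde P-P\|\,\|I-E\|\le1$. Set

$$Z_V=E+E\tilde P(I-E).$$

This matrix maps into $V$ and is the identity on $V$. Since $E+EP(I-E)=P$, we have $\|Z_V-P\|\le1$. Finally, for $r^\perp=(I-P)r$,

$$r-Z_Vr=r^\perp-(Z_V-P)r^\perp,$$

which has norm at most $2\|r^\perp\|_2$. ∎

## Appendix B: A Short Program for a Common Multiple

We use three known results. For a squarefree quintic $g$, let $J_g$ be the Jacobian of the curve $Y^2=g(X)$. Let $\Psi(x,y)$ count the $y$-smooth positive integers up to $x$.

**Arithmetic (Cantor, 1987).** Over a field of characteristic different from two, the elements of $J_g$ are represented uniquely by polynomial pairs $(U,V)$. Here $U$ is monic, $\deg V<\deg U\le2$, and $U\mid g-V^2$. The identity is $(1,0)$. One procedure adds two elements over every such field, using $O(1)$ field operations and zero tests.

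**Orders (Lenstra, Pila and Pomerance, 2002, Theorem 1.1).** We need only the following weaker form. There is an absolute constant $C$ such that, for every prime $p\ge C$, all but at most $C\sqrt p$ odd integers $z$ with $|z-p^2|\le p^{3/2}/2$ have this property: at least $p^{9/2}/(\log p)^C$ squarefree quintics $g\in\mathbb F_p[X]$ satisfy $|J_g(\mathbb F_p)|=z$.

**Smooth numbers (Younis, 2024).** Fix $17/30<\vartheta\le1$ and $\varepsilon>0$. For $x^\vartheta\le h\le x$ and $\exp((\log x)^{2/3+\varepsilon})\le y\le x$,

$$\Psi(x+h,y)-\Psi(x,y)\sim\frac hx\,\Psi(x,y)\qquad(x\to\infty).$$

Under the Riemann Hypothesis, this holds for $y\ge(\log x)^{C'}$, where $C'$ depends on $\vartheta$.

We also use two classical estimates (Canfield et al., 1983; Hildebrand and Tenenbaum, 1986). If $u=\log x/\log y\to\infty$ and $\log y/\log\log x\to\infty$, then

$$\Psi(x,y)=x\,u^{-(1+o(1))u},\qquad\Psi(x/2,y)\sim\Psi(x,y)/2.$$

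*Proof of Theorem 3.* Assume $\varepsilon<1/3$ and put $y(x)=\exp((\log x)^{2/3+\varepsilon})$. Under the Riemann Hypothesis, put $y(x)=\exp(\sqrt{\log x\log\log x})$ instead. Define

$$y_*=y(4^b),\qquad L=(\lfloor y_*\rfloor!)^{2b+1}.$$

Every $y_*$-smooth integer up to $2^{2b+1}$ divides $L$.

**Step 1 - Many Jacobians have order dividing $L$.** Let $p_0$ be a sufficiently large constant, and let $p$ be a prime with $p_0<p\le2^b$. Put $x=p^2$, $h=p^{3/2}/2$ and $y=y(x)$.

The even smooth integers in $(x,x+h]$ correspond to the smooth integers in $(x/2,(x+h)/2]$. Subtracting the two asymptotic counts leaves $(1/2+o(1))\,h\,\Psi(x,y)/x$ odd smooth integers.

For both choices of $y$, we have $u\log u\le(1/2+o(1))\log y$. The count is therefore at least $p^{3/2}y^{-2/3}$, which exceeds twice the number of exceptional orders. Since $y$ grows faster than every power of $\log p$, at least $2p^6/y$ squarefree quintics have $|J_g(\mathbb F_p)|$ greater than $p^2$ and dividing $L$. Call them *good*.

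**Step 2 - A polynomial that detects good quintics.** For indeterminates $a=(a_1,\dots,a_8)$, put

$$U=X^2+a_1X+a_2,\qquad V=a_3X+a_4,$$

$$g_a=V^2+U\,(a_5X^3+a_6X^2+a_7X+a_8).$$

Over any field, each pair consisting of a squarefree quintic and a point with $\deg U=2$ arises from exactly one value of $a$. In particular, $g_a$ is squarefree over $\mathbb Q(a)$. Write $P_a=(U,V)$.

Compute $L\cdot P_a$ over $\mathbb Q(a)$ by doubling and adding, and test whether the result is the identity. Store all values as unreduced fractions of integer polynomials. Let $\Delta(a)$ be the product of all nonzero numerators and denominators that occur. This polynomial is nonzero and can be computed with $t=O(\log L)$ ring operations. Its degree is at most $2^t$.

Suppose $\bar a$ is a point over a field of characteristic different from two, with $\Delta(\bar a)\ne0$ and $g_{\bar a}$ a squarefree quintic. The computation at $\bar a$ takes the same branches as the computation over $\mathbb Q(a)$. So $L\cdot P_{\bar a}=0$ if and only if $L\cdot P_a=0$.

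We claim that $L\cdot P_a\ne0$. Choose such an $\bar a$ over $\mathbb C$. The fiber through $\bar a$ of the map $a\mapsto g_a$, from $\mathbb C^8$ to $\mathbb C^6$, has local dimension at least two. It thus contains infinitely many points with $\Delta\ne0$, and these give distinct elements of one Jacobian. That Jacobian has only finitely many $L$-torsion points, which proves the claim.

It follows that $\Delta(\bar a)=0$ in $\mathbb F_p$ whenever $g_{\bar a}$ is good. A Jacobian has at most $2p+1$ points with $\deg U\le1$, so each good quintic accounts for at least $p^2/2$ values of $\bar a$. Hence $\Delta$ vanishes on at least a $1/y_*$ fraction of $\mathbb F_p^8$.

**Step 3 - Cover all primes.** Put $m=\lceil2^8y_*(b+2)\rceil$ and $H=4m\,2^{t+b}$. Draw $a^{(1)},\dots,a^{(m)}$ independently and uniformly from $\{1,\dots,H\}^8$.

Each coordinate takes each residue modulo $p$ with probability at least $1/(2p)$. Thus $p\mid\Delta(a^{(i)})$ with probability at least $2^{-8}/y_*$. The probability that some prime in $(p_0,2^b]$ divides none of these values is at most $2^be^{-b-2}<1/4$.

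By the Schwartz–Zippel lemma, the probability that some $\Delta(a^{(i)})$ is zero as an integer is at most $m2^t/H\le1/4$. Fix a sample for which neither event occurs. Then

$$D=\Big(p_0!\prod_{i=1}^m\Delta(a^{(i)})\Big)^{2^b}$$

is nonzero and divisible by every integer up to $2^b$.

Each sampled integer takes $O(\log H)$ operations to build. Hence $\tau(D)=O(m(t+\log H))$, which is at most $y_*^3$ for large $b$. Substituting the two choices of $y_*$ and decreasing $\varepsilon$ proves the theorem. ∎
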